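# A Short Proof of the Truncated $\mathcal H_2$ Optimality Conditions for Quadratic-Bilinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the first-order necessary conditions of Benner, Goyal, and Gugercin for optimal model reduction of quadratic-bilinear (QB) control systems in the truncated $\mathcal H_2$-norm. The setting is theirs: the state matrices are stable, the Hessians are symmetric, and the reduced state matrix is diagonalizable. First, we express the pairing of the kernels of two QB systems through two Sylvester equations. We then differentiate this pairing with respect to one of the systems. At a local minimizer of the error, the pairings with the full and with the reduced model have the same derivative, and the components of this equality are the five optimality conditions. The proof needs no realization of the error system, no vectorization, and no permutation matrices.

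**Key words.** Model order reduction, quadratic-bilinear systems, truncated $\mathcal H_2$-norm, optimality conditions, Sylvester equations.

## 1. Introduction

Discretized partial differential equations often have too many states to be simulated repeatedly in control or design. *Model order reduction* replaces such a model by a small one with a similar input-output behavior. When the quality of the small model is measured in a system norm, it is natural to ask which equations a best approximation must satisfy, since these equations guide the design of algorithms.

For linear systems and the $\mathcal H_2$-norm, the answer goes back to Meier and Luenberger [12] and Wilson [14]; see also [10, 13]. It was carried over to bilinear systems in [2, 15], and to truncated Volterra series of bilinear systems in [8]. Here, we consider *quadratic-bilinear* (QB) systems

$$
\Sigma:\quad \dot x=Ax+H(x\otimes x)+\sum_{k=1}^m N_kxu_k+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
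$$

with $A,N_k\in\mathbb R^{n\times n}$, $H\in\mathbb R^{n\times n^2}$, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$. Many smooth nonlinear models take this form once auxiliary states are added [9]. One looks for a system of order $r\ll n$,

$$
\widehat\Sigma:\quad \dot{\hat x}=\widehat A\hat x+\widehat H(\hat x\otimes \hat x)+\sum_{k=1}^m \widehat N_k\hat xu_k+\widehat Bu,\qquad \hat y=\widehat C\hat x,\qquad \hat x(0)=0, \tag{1.2}
$$

that is close to $\Sigma$.

Benner, Goyal, and Gugercin [4] measure the distance by a truncated $\mathcal H_2$-norm built from three Volterra kernels. Their main result [4, Theorem 3.7] consists of five necessary conditions for optimality, on which their algorithm TQB-IRKA is based. The proof realizes the error as a QB system of order $n+r$, vectorizes its Gramian equations, and separates the blocks again by explicit permutation matrices. This takes several preparatory lemmas and two appendices. Two of the conditions are derived in detail, and the other three are obtained by analogy.

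More recently, Faßbender, Gugercin, and Peters [6, 7] derived conditions of the same type for bilinear systems with quadratic outputs. Their argument for the truncated norm [7, Theorem 4.4] is the closest to ours that we know. It avoids vectorization by attaching Lagrange multipliers to the Lyapunov equations of the error system, and then differentiates block matrices of order $n+r$. However, it does not cover a quadratic term in the state equation. For QB systems, related work includes Riemannian optimization of the truncated error [11] and interpolation of all Volterra kernels [5]; we have not compared our argument with the derivations in these two papers.

In this paper, we give a short and self-contained proof of [4, Theorem 3.7] under the assumptions of [4], namely stable state matrices, symmetric Hessians, and a diagonalizable $\widehat A$. The point is that the two sides of each condition are the same derivative, taken once for $\Sigma$ and once for $\widehat\Sigma$. Hence, the error system can be dispensed with, and one calculation with $n\times r$ matrices gives both sides of all five conditions. Its ingredients are classical. The optimality principle is the orthogonality of the error to all first-order variations of the reduced model, as used for linear systems in [10, 12]. The derivative is evaluated through adjoint Sylvester equations, as in [13, 14].

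In Section 2, we collect the linear algebra that is needed. In Section 3, we compute the pairing of two QB systems and its derivative, and state the optimality conditions, which are deduced from this derivative in Appendix A. Section 4 concludes the paper.

**Notation:**

- For complex matrices of equal size, $\langle X,Y\rangle:=\operatorname{tr}(X^TY)$. There is no complex conjugation, so this form is bilinear and symmetric.
- $\|\cdot\|_F$ is the Frobenius norm.
- A matrix is *stable* if its eigenvalues have negative real parts. Diagonalizability is understood over $\mathbb C$.
- Sums over $k$ run from $1$ to $m$.

## 2. Symmetric Hessians and Sylvester Operators

We begin with two consequences of the cyclicity of the trace:

$$
\langle Z,MYN^T\rangle=\langle M^TZN,Y\rangle,\qquad \langle Z,XD^T\rangle=\langle Z^TX,D\rangle. \tag{2.1}
$$

A Hessian $H=[H_1,\dots,H_n]$ with square blocks $H_i$ is *symmetric* if $H(u\otimes v)=H(v\otimes u)$ for all vectors $u,v$. Its mode-2 matricization is $\mathcal H^{(2)}=[H_1^T,\dots,H_n^T]$. The following lemma contains all the tensor algebra that we use; compare [4, Lemma 2.3].

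**Lemma 2.1.** *Let $H\in\mathbb C^{n\times n^2}$ and $\widetilde H\in\mathbb C^{r\times r^2}$ be symmetric Hessians, and let $X,Y,Z\in\mathbb C^{n\times r}$. Then,*

$$
H(X\otimes Y)\widetilde H^T=H(Y\otimes X)\widetilde H^T, \tag{2.2}
$$

$$
\langle Z,H(X\otimes Y)\widetilde H^T\rangle=\langle \mathcal H^{(2)}(X\otimes Z)(\widetilde{\mathcal H}^{(2)})^T,Y\rangle. \tag{2.3}
$$

*Proof.* By bilinearity, it suffices to check (2.2) for $X=ab^T$ and $Y=cd^T$. The left side is then $H(a\otimes c)\,(\widetilde H(b\otimes d))^T$, which does not change when $(a,b)$ and $(c,d)$ are exchanged. Next, block multiplication gives

$$
H(X\otimes Y)\widetilde H^T=\sum_{i,j}X_{ij}H_iY\widetilde H_j^T,\qquad
\mathcal H^{(2)}(X\otimes Z)(\widetilde{\mathcal H}^{(2)})^T=\sum_{i,j}X_{ij}H_i^TZ\widetilde H_j,
$$

so (2.3) follows from (2.1). $\square$

For stable $A\in\mathbb C^{n\times n}$ and $\widetilde A\in\mathbb C^{r\times r}$, we define on $\mathbb C^{n\times r}$ the Sylvester operators

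$$
\mathcal L(X)=-AX-X\widetilde A^T,\qquad \mathcal L^*(Y)=-A^TY-Y\widetilde A .
$$

By (2.1), $\langle\mathcal L^*(Y),X\rangle=\langle Y,\mathcal L(X)\rangle$. Both operators are invertible, since

$$
\mathcal L^{-1}(M)=\int_0^\infty e^{At}Me^{\widetilde A^Tt}\,dt. \tag{2.4}
$$

This standard formula (see, e.g., [1]) holds because $\mathcal L$ maps the integrand to minus its time derivative.

## 3. Truncated $\mathcal H_2$-Pairing for QB Systems and Optimality Conditions

In this section, a *system* is a tuple $\Sigma=(A,H,N_1,\dots,N_m,B,C)$ with a stable state matrix $A$ and a symmetric Hessian $H$. The numbers $m$ and $p$ are fixed. We allow complex entries, because the eigenvectors of $\widehat A$ may be complex.

### 3.1. Pairing of two QB systems

The three kernels retained in [4] are $f_i=Cg_i$, where

$$
\begin{aligned}
g_1(t_1)&=e^{At_1}B,\\
g_2(t_1,t_2)&=e^{At_2}\,[N_1g_1(t_1),\dots,N_mg_1(t_1)],\\
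g_3(t_1,t_2,t_3)&=e^{At_3}H\big(g_1(t_2)\otimes g_1(t_1)\big).
\end{aligned}
$$

**Definition 3.1.** Let $\Sigma$ and $\Theta=(\widetilde A,\widetilde H,\widetilde N_1,\dots,\widetilde N_m,\widetilde B,\widetilde C)$ be systems of any orders, with kernels $f_i=Cg_i$ and $\tilde f_i=\widetilde C\tilde g_i$. Their *pairing* is

$$
(\Sigma,\Theta):=\sum_{i=1}^3\int_{[0,\infty)^i}\langle f_i,\tilde f_i\rangle\,dt=(\Theta,\Sigma).
$$

For a real system, $(\Sigma,\Sigma)$ is the square of the truncated $\mathcal H_2$-norm of [4]. The error system of [4] runs two systems in parallel and subtracts their outputs, so its kernels are $f_i-\tilde f_i$. For real $\Sigma$ and $\Theta$, its truncated norm $\mathcal E(\Theta)$ is therefore given by

$$
\mathcal E(\Theta)^2=\sum_{i=1}^3\int_{[0,\infty)^i}\|f_i-\tilde f_i\|_F^2\,dt=(\Sigma,\Sigma)-2(\Sigma,\Theta)+(\Theta,\Theta). \tag{3.1}
$$

Following [4], we associate with $\Sigma$ and $\Theta$ the solutions of the Sylvester equations

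$$
\begin{aligned}
\mathcal L(V_1)&=B\widetilde B^T, &
\mathcal L(V_2)&=\sum_kN_kV_1\widetilde N_k^T+H(V_1\otimes V_1)\widetilde H^T,\\
\mathcal L^*(W_1)&=C^T\widetilde C, &
\mathcal L^*(W_2)&=\sum_kN_k^TW_1\widetilde N_k+2\,\mathcal H^{(2)}(V_1\otimes W_1)(\widetilde{\mathcal H}^{(2)})^T,
\end{aligned} \tag{3.2}
$$

and we set $V=V_1+V_2$ and $W=W_1+W_2$. The next lemma is the two-system form of the Gramian formula for the truncated norm in [3, 4].

**Lemma 3.2.** *For any two systems, $(\Sigma,\Theta)=\langle C^T\widetilde C,V\rangle$. In particular, the pairing is a rational function of the entries of $\Sigma$ and $\Theta$, with no poles at stable $A$ and $\widetilde A$.*

*Proof.* Put $G(t)=g_1(t)\tilde g_1(t)^T$. By (2.4), $\int_0^\infty G\,dt=V_1$. Moreover,

$$
g_2\tilde g_2^T=e^{At_2}\Big(\sum_kN_kG(t_1)\widetilde N_k^T\Big)e^{\widetilde A^Tt_2},\qquad
g_3\tilde g_3^T=e^{At_3}H\big(G(t_2)\otimes G(t_1)\big)\widetilde H^Te^{\widetilde A^Tt_3}.
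$$

Integration replaces each $G$ by $V_1$ and the outer exponentials by $\mathcal L^{-1}$. Thus, the integrals of these two products add up to $V_2$. Since $\langle f_i,\tilde f_i\rangle=\langle C^T\widetilde C,g_i\tilde g_i^T\rangle$, the formula follows. Rationality follows from Cramer's rule for $\mathcal L$. $\square$

### 3.2. Derivative of the pairing and optimality conditions

We now keep $\Sigma$ fixed and vary $\Theta$. The symbol $\delta$ denotes the derivative in a direction $(\delta\widetilde A,\delta\widetilde H,\delta\widetilde N_k,\delta\widetilde B,\delta\widetilde C)$ with symmetric $\delta\widetilde H$.

**Lemma 3.3.** *For any two systems,*

$$
\begin{aligned}
\delta(\Sigma,\Theta)={}&\langle CV,\delta\widetilde C\rangle+\langle W^TB,\delta\widetilde B\rangle+\sum_k\langle W_1^TN_kV_1,\delta\widetilde N_k\rangle\\
&+\langle W_1^TH(V_1\otimes V_1),\delta\widetilde H\rangle+\langle W_1^TV+W_2^TV_1,\delta\widetilde A\rangle .
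\end{aligned} \tag{3.3}
$$

*Proof.* We differentiate the equation for $V_1$ and the sum of the equations for $V_1$ and $V_2$. With (2.2), this gives

$$
\begin{aligned}
\mathcal L(\delta V_1)&=V_1\,\delta\widetilde A^T+B\,\delta\widetilde B^T,\\
\mathcal L(\delta V)&=V\delta\widetilde A^T+B\,\delta\widetilde B^T+\sum_kN_kV_1\,\delta\widetilde N_k^T+H(V_1\otimes V_1)\,\delta\widetilde H^T+K,
\end{aligned} \tag{3.4}
$$

where $K=\sum_kN_k\,\delta V_1\widetilde N_k^T+2H(V_1\otimes\delta V_1)\widetilde H^T$. By Lemma 3.2 and the equation for $W_1$,

$$
\delta(\Sigma,\Theta)=\langle CV,\delta\widetilde C\rangle+\langle\mathcal L^*(W_1),\delta V\rangle=\langle CV,\delta\widetilde C\rangle+\langle W_1,\mathcal L(\delta V)\rangle .
$$

We insert (3.4). The only term that is not yet explicit is $\langle W_1,K\rangle$. By (2.1), (2.3), and the equation for $W_2$,

$$
\langle W_1,K\rangle=\langle\mathcal L^*(W_2),\delta V_1\rangle=\langle W_2,\;V_1\,\delta\widetilde A^T+B\,\delta\widetilde B^T\rangle .
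$$

Applying the second identity in (2.1) to each term yields (3.3). $\square$

The following example illustrates why the coefficient of $\delta\widetilde A$ has two parts.

**Example 3.4.** Let all matrices be scalars, and put $s=-A-\widetilde A$, $\beta=B\widetilde B$, $\gamma=C\widetilde C$, $\nu=N_1\widetilde N_1$, and $\eta=H\widetilde H$. Then,

$$
(\Sigma,\Theta)=\gamma\Big(\frac{\beta}{s}+\frac{\nu\beta}{s^2}+\frac{\eta\beta^2}{s^3}\Big),\qquad
\frac{\partial(\Sigma,\Theta)}{\partial\widetilde A}=\underbrace{\gamma\Big(\frac{\beta}{s^2}+\frac{\nu\beta}{s^3}+\frac{\eta\beta^2}{s^4}\Big)}_{W_1V}+\underbrace{\gamma\Big(\frac{\nu\beta}{s^3}+\frac{2\eta\beta^2}{s^4}\Big)}_{W_2V_1}.
$$

The first part comes from the outer exponential of each kernel, and the second from the inner ones.

We can now state the theorem of Benner, Goyal, and Gugercin. It says that, at a minimizer, the five coefficients in (3.3) do not change when $\Sigma$ is replaced by $\widehat\Sigma$.

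**Theorem 3.5** ([4, Theorem 3.7]). *Let $\Sigma$ and $\widehat\Sigma$ be real QB systems (1.1) and (1.2) with stable state matrices and symmetric Hessians. Suppose that $\widehat\Sigma$ is a local minimizer of $\mathcal E$ among all such systems of order $r$ whose state matrix is diagonalizable. Let $\Lambda=R^{-1}\widehat AR$ be diagonal, and let $\widetilde\Sigma$ be the system with*

$$
\widetilde A=\Lambda,\quad \widetilde H=R^{-1}\widehat H(R\otimes R),\quad \widetilde N_k=R^{-1}\widehat N_kR,\quad \widetilde B=R^{-1}\widehat B,\quad \widetilde C=\widehat CR. \tag{3.5}
$$

*Let $V_i,W_i,V,W$ be defined by (3.2) for the pair $\Sigma,\widetilde\Sigma$, and let $\widehat V_i,\widehat W_i,\widehat V,\widehat W$ be defined in the same way for the pair $\widehat\Sigma,\widetilde\Sigma$. Then,*

$$
CV=\widehat C\widehat V, \tag{3.6a}
$$

$$
W^TB=\widehat W^T\widehat B, \tag{3.6b}
$$

$$
W_1^TN_kV_1=\widehat W_1^T\widehat N_k\widehat V_1,\qquad k\in\{1,\dots,m\}, \tag{3.6c}
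$$

$$
W_1^TH(V_1\otimes V_1)=\widehat W_1^T\widehat H(\widehat V_1\otimes\widehat V_1), \tag{3.6d}
$$

$$
W_1^TV+W_2^TV_1=\widehat W_1^T\widehat V+\widehat W_2^T\widehat V_1. \tag{3.6e}
$$

*Proof.* See Appendix A. $\square$

The conditions in [4] are written entry by entry. They are the entries of (3.6a)–(3.6d) and the diagonal entries of (3.6e). The eigenvalues of $\widehat A$ may be complex or repeated, and neither system needs to be minimal.

**Remark 3.6.** Symmetry of the Hessians is the standing convention of [4, Section 2]. The proof given there uses it for the Hessian of the error system, hence for both $H$ and $\widehat H$. Symmetrizing $\widehat H$ does not change the dynamics, and it cannot increase the error. Indeed, exchanging the two arguments of a Hessian exchanges $t_1$ and $t_2$ in the third kernel and permutes its columns. This is an isometry that fixes the third kernel of $\Sigma$, so the claim follows from the triangle inequality.

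## 4. Conclusions

We have given a short proof of the truncated $\mathcal H_2$ optimality conditions of [4] for QB systems with stable state matrices and symmetric Hessians. The matrix $V$ represents the pairing of two systems, and $W_1$ and $W_2$ are the adjoint variables for its derivative. The five conditions are the five components of this derivative. We have not addressed the convergence of TQB-IRKA or the accuracy with which its fixed points satisfy the conditions.

As a direction for future work, it would be interesting to see whether the same pairing also shortens the derivations for other nonlinear system classes, such as those in [6, 7].

## Appendix A. Proof of Theorem 3.5

The tuples of order $r$ with a symmetric Hessian form a complex vector space that is spanned by its real elements. The systems, that is, the tuples with a stable state matrix, form an open subset. On this subset, we define

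$$
\varphi(\Theta)=(\Sigma,\Theta)-(\widehat\Sigma,\Theta).
$$

**Stationarity at $\widehat\Sigma$.** Real matrices with distinct eigenvalues are dense in $\mathbb R^{r\times r}$, and $\mathcal E$ is continuous by (3.1) and Lemma 3.2. Hence, $\widehat\Sigma$ is a local minimizer among all real systems of order $r$, diagonalizable or not. Since the pairing is symmetric, the derivative of $(\Theta,\Theta)$ at $\widehat\Sigma$ is twice that of $(\widehat\Sigma,\Theta)$. Thus, (3.1) gives

$$
0=\delta(\mathcal E^2)=-2\,\delta\varphi\qquad\text{at }\Theta=\widehat\Sigma
$$

in every real direction. As $\varphi$ is rational, its derivative is complex linear, so it vanishes in every complex direction as well.

**Stationarity at $\widetilde\Sigma$.** For fixed $R$, the change of coordinates in (3.5) is an invertible linear map on the space of tuples. It replaces each $g_i$ by $R^{-1}g_i$ and $C$ by $CR$, so it preserves the kernels and hence $\varphi$. It maps $\widehat\Sigma$ to $\widetilde\Sigma$, and therefore $\delta\varphi=0$ at $\widetilde\Sigma$.

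**The five conditions.** Let $\Delta_C,\Delta_B,\Delta_{N_k},\Delta_H,\Delta_A$ be the left sides minus the right sides of (3.6a)–(3.6e). Applying Lemma 3.3 to both terms of $\varphi$ at $\Theta=\widetilde\Sigma$, we obtain

$$
\langle\Delta_C,\delta\widetilde C\rangle+\langle\Delta_B,\delta\widetilde B\rangle+\sum_k\langle\Delta_{N_k},\delta\widetilde N_k\rangle+\langle\Delta_H,\delta\widetilde H\rangle+\langle\Delta_A,\delta\widetilde A\rangle=0
$$

for every direction with symmetric $\delta\widetilde H$. The matrix $\Delta_H$ is itself a symmetric Hessian, because $H$ and $\widehat H$ are. We may therefore choose each component of the direction as the complex conjugate of the corresponding $\Delta$. The left side then becomes the sum of the squared Frobenius norms of all the $\Delta$'s, so each of them is zero. This proves (3.6a)–(3.6e). $\square$
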